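# Which Devices Learn with Multi-cell Non-coherent Over-the-Air Computation?

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we determine which edge devices (EDs) converge under the multi-cell over-the-air computation (OAC) scheme of Adeli and Şahin, where gradient signs are aggregated in both uplink (UL) and downlink (DL) and models are never exchanged. We consider an arbitrary deployment with Rayleigh fading, reciprocal path loss, and non-zero noise, trained for $T$ rounds with learning rate $T^{-1/2}$ and batch size proportional to $T$. We study three classes of losses: smooth and bounded below, smooth and strongly convex, and quadratic with a common Hessian. For each class, we give a test on the path gains that is necessary and sufficient for a given ED to converge on every problem in the class. Necessity for the second class excludes a null set of gains. An ED that passes converges at the rate $O(T^{-1/2})$, but no more EDs can pass than there are edge servers (ESs). For the quadratic class and generic gains, each gradient coordinate is small, in almost every round, at exactly as many EDs as the rank of the gain matrix. Finally, for a hexagonal network with fixed connectivity, we construct one smooth strongly convex loss, shared by all EDs, on which the expected gradient norm of every ED diverges.

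## I. Introduction

Over-the-air computation (OAC) uses the superposition of radio signals to aggregate the updates of many edge devices (EDs) at once. In [1], Adeli and Şahin propose a multi-cell form of OAC for federated edge learning that needs no channel state information. The edge servers (ESs) detect a majority vote (MV) of the gradient signs in the uplink (UL), and the EDs detect an MV of the ESs' decisions in the downlink (DL). Different EDs hear different votes, and nothing re-synchronizes their models. Each ED is therefore steered by gradients evaluated at other EDs' models. In this study, we ask which EDs still minimize their own losses, and how many such EDs a given set of ESs can support.

Existing analyses do not answer this question. In [2], MV with sign stochastic gradient descent (signSGD) is analyzed for a model shared by all workers. The non-coherent schemes in [3]–[5] also keep a shared model, through the broadcast of a single ES. In [6], the models differ, but a consensus step pulls them together. The closest update rule is in [7], where agents mix gradients without mixing models. There, a change of variables turns the iteration into stochastic gradient descent on an auxiliary convex function, which requires the messages to be linear in the gradients. In [8] and [9], signSGD is shown to fail because of heterogeneous data, gradient noise, or non-smoothness. In [1, Theorem 1], an $O(T^{-1/2})$ bound is stated for every ED under fixed connectivity, and irregular deployments are left open. Its proof treats the neighbors' votes as noisy copies of the sign of the ED's own gradient. We show that the bound does not follow from the assumptions stated there, even for identical losses and exact gradients.

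We analyze the scheme of [1] without modification, under Rayleigh fading, reciprocal path loss, and non-zero noise. With learning rate $T^{-1/2}$ and batch size proportional to $T$, our results are as follows.

- An ED is guaranteed to converge for all smooth losses bounded below if and only if its row of a coupling matrix is diagonally dominant. For smooth strongly convex losses and generic gains, the exact test is Gaussian elimination on dominant pivots. For quadratic losses with a common Hessian, it is a linear program (Theorem 1).
- For the quadratic class, we identify the objective that the network minimizes. For generic gains, we also count the EDs that are trained at a given time (Theorem 2).
- In a hexagonal network with fixed connectivity, all EDs can diverge with homogeneous data, exact gradients, and a smooth strongly convex loss (Theorem 3).
- In a dense uniform deployment with path loss exponent $4$, the expected number of EDs with a guarantee tends to $2/\pi$ per ES (Corollary 1).

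Some of our tools come from other fields. Diagonal dominance, successive elimination of relays, and $\ell_1$ Lyapunov functions give classical sufficient conditions in sliding-mode control [10]. Our third test is a form of the leverage condition in $\ell_1$ regression [11].

*Notation:* $\langle\cdot,\cdot\rangle$, $\|\cdot\|$, and $\|\cdot\|_1$ are the entrywise inner product, Euclidean norm, and $\ell_1$ norm. $\mathbb E_t$ is the expectation given the history before round $t$, and $\operatorname{sign}(0)$ is a fair random sign. For an index set $J$ with complement $U$, the Schur complement is $M/J=M_{UU}-M_{UJ}M_{JJ}^{-1}M_{JU}$. The positive constants $c$ and $C$ may change between lines. They depend on the network and the learning problem, but not on $t$, $T$, or the learning rate.

## II. System Model

### A. Signal Model in Uplink and Downlink

Consider $K$ EDs and $S$ ESs. Let $P_{sk}\ge0$ be the path gain between the $s$th ES and the $k$th ED in both directions. A common factor between the directions can be absorbed into the noise variance, so both gain models of [1] are covered. The matrix $P\in\mathbb R^{S\times K}$ has columns $p_k$ and rank $r\le S$.

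Two subcarriers are reserved for each model parameter. The $k$th ED activates one of them according to its vote $z_k\in\{\pm1\}$. The $s$th ES observes
$$y_s^{\pm}=\sum_{k:\,z_k=\pm1}\sqrt{2P_{sk}}\,h_{sk}^{\pm}+n_s^{\pm}$$
and decides on $\operatorname{sign}(|y_s^+|^2-|y_s^-|^2)$. The ESs transmit their decisions in the same way, and each ED applies the same detector.

The fading coefficients are $\mathcal{CN}(0,1)$. They are independent across links and directions, and are drawn afresh from the same law in each round. They may be correlated across subcarriers. The noise is white Gaussian, with variance $\sigma_{\rm ES}^2>0$ at the ESs and $\sigma_{\rm ED}^2>0$ at the EDs. We define
$$I_s=\sum_kP_{sk},\qquad d_k=\sum_sP_{sk}+\sigma_{\rm ED}^2,\qquad M_{kj}=\sum_s\frac{P_{sk}P_{sj}}{I_s+\sigma_{\rm ES}^2},$$
and $D=\operatorname{diag}(d_k)$. The *coupling matrix* $M$ is positive semidefinite, and $\ker M=\ker P$.

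### B. Problem Statement and Learning Model

The $k$th ED has a loss $F_k:\mathbb R^Q\to\mathbb R$ and a model $w_k^t$. All models start at the same point $w^0$. In round $t$, the ED forms an estimate $\tilde g_k^t$ of $g_k^t=\nabla F_k(w_k^t)$, votes $\operatorname{sign}(\tilde g_k^t)$, detects $v_k^t\in\{\pm1\}^Q$ in the DL, and sets
$$w_k^{t+1}=w_k^t-\eta v_k^t,\qquad 0<\eta\le1 .$$

**Assumption 1** (Losses). The losses belong to one of the classes $\mathcal F_1\supset\mathcal F_2\supset\mathcal F_3$.

- $\mathcal F_1$: each $F_k$ is bounded below and has a Lipschitz gradient.
- $\mathcal F_2$: each $F_k$ is also strongly convex.
- $\mathcal F_3$: up to constants, $F_k(w)=\frac12(w-\theta_k)^{\rm T}H(w-\theta_k)$ with a common $H\succ0$.

**Assumption 2** (Gradient noise). For a constant $\sigma$, we have $\mathbb E_t\|\tilde g_k^t-g_k^t\|_1\le\sigma\eta$.

Assumption 2 follows from the variance bound in [1] when the batch size is proportional to $\eta^{-2}$. An *instance* consists of $Q$, the losses, $w^0$, and gradient estimators satisfying Assumption 2. As in [1], the figure of merit is
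$$\Gamma_k(T)=\frac1T\sum_{t<T}\mathbb E\|g_k^t\|_1,$$
which we evaluate at $\eta=T^{-1/2}$. The theorem in [1] is printed with $\eta=1/T$, although its rate corresponds to $\eta=T^{-1/2}$. The converse in Theorem 1 covers both choices.

## III. Convergence Analysis

### A. Three Tests on the Path Gains

Let $W^t$, $G^t$, $V^t$, and $\Phi^t$ be the $K\times Q$ matrices with rows $w_k^t$, $g_k^t$, $v_k^t$, and $\phi_k^t=\mathbb E_t\operatorname{sign}(\tilde g_k^t)$. The first lemma extends the detector calculation of [1], [3] to unequal gains.

**Lemma 1.** We have $\mathbb E_t[DV^t]=M\Phi^t$. Also, for some $q>0$, the matrix $V^t$ takes each value in $\{\pm1\}^{K\times Q}$ with conditional probability at least $q$.

*Proof:* Given the votes, $|y_s^\pm|^2$ are independent exponential variables with means $\mu^\pm=2\sum_{k:z_k=\pm1}P_{sk}+\sigma_{\rm ES}^2$. The decision of the ES therefore has mean
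$$\frac{\mu^+-\mu^-}{\mu^++\mu^-}=\frac{(Pz)_s}{I_s+\sigma_{\rm ES}^2}.$$
The same calculation in the DL multiplies the vector of decisions by $D^{-1}P^{\rm T}$, which proves the first claim. For each of the finitely many values of the ESs' decisions, the independent Gaussian noise gives every value of $V^t$ a positive probability. ∎

Call row $k$ of a matrix $A$ *dominant* if $A_{kk}>\sum_{j\ne k}|A_{kj}|$. Let
$$\Lambda=\{\lambda\in[-1,1]^K:P\lambda=0\}$$
be the set of mean votes that produce a tie at every ES. We define three sets of EDs.

- $\mathcal K_1$ is the set of dominant rows of $M$.
- $\mathcal K_2$ is obtained by elimination. Start with $J=\emptyset$ and, while $M/J$ has a dominant row, add its index to $J$. The final $J$ is $\mathcal K_2$.
- $\mathcal K_3$ is the set of $k$ such that no $\lambda\in\Lambda$ has $\lambda_k=1$.

The pivots in the elimination are positive, so $M_{JJ}\succ0$ at every step. We call $P$ *generic* if it satisfies the following conditions.

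- **(G1)** Whenever $M_{JJ}$ is invertible, including $J=\emptyset$, no non-zero row of $A=M/J$ has $A_{kk}=\sum_{j\ne k}|A_{kj}|$.
- **(G2)** Every $\lambda\in\Lambda$ has at least $r$ entries in $(-1,1)$.

**Lemma 2.**

(a) $\mathcal K_2$ does not depend on the order of elimination.

(b) Let $J=\mathcal K_2$. If $(M\lambda)_J=0$ and $|\lambda_k|\le1$ for all $k\notin J$, then $|\lambda_j|<1$ for all $j\in J$.

(c) $\mathcal K_1\subseteq\mathcal K_2\subseteq\mathcal K_3$ and $|\mathcal K_3|\le r$.

(d) If $k\notin\mathcal K_3$, there is $\lambda\in\Lambda$ with $\lambda_k=1$ for which the columns $\{p_j:|\lambda_j|<1\}$ are linearly independent.

(e) For any pattern of zero gains, almost every choice of the other gains is generic.

*Proof:* (a) Eliminating a dominant row $j$ of $A$ changes the remaining entries of row $k$ by at most $|A_{kj}|\sum_{l\ne j}|A_{jl}|/A_{jj}\le|A_{kj}|$ in total. It also deletes the entry $A_{kj}$. Hence dominant rows stay dominant. If both $j$ and $k$ can be added to $J$, either choice can thus be continued to $J\cup\{j,k\}$. Induction on the number of remaining rows proves (a).

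(b) Let $J'$ be the set eliminated before $j$. Since $(M\lambda)_{J'\cup\{j\}}=0$, we have $\sum_{l\notin J'}(M/J')_{jl}\lambda_l=0$. This row is dominant, so backward induction along the elimination gives $|\lambda_j|<1$.

(c) The first inclusion follows from the proof of (a), and the second from (b). A non-zero vector of $\ker P$ supported on $\mathcal K_3$, divided by an entry of largest modulus, would contradict the definition of $\mathcal K_3$. Hence the columns indexed by $\mathcal K_3$ are independent.

(d) Among the $\lambda\in\Lambda$ with $\lambda_k=1$, take one with the fewest entries in $(-1,1)$. If the corresponding columns were dependent, moving along the dependence would reduce this number.

(e) For (G1), fix $J$, $k\notin J$, and signs $\epsilon_j$. The function $(M/J)_{kk}-\sum_{j\notin J\cup\{k\}}\epsilon_j(M/J)_{kj}$ is rational in the gains. If row $k$ of $M/J$ is non-zero at some $P$, the columns indexed by $J\cup\{k\}$ are independent there. Setting all other columns to zero makes the function positive. It is thus not identically zero, and its zero set is null.

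If (G2) fails, there are a set $J$ with $|J|<r$ and signs $\lambda_j$ such that $\sum_{j\notin J}\lambda_jp_j$ lies in the span of $\{p_j:j\in J\}$. Some column $p_l$ lies outside this span. For fixed $J$, $l$, and signs, at most one positive rescaling of $p_l$ satisfies the relation. By Fubini's theorem, the exceptional set is null. ∎

### B. The Devices That Converge

**Theorem 1.** Let $P$ be arbitrary and $\ell\in\{1,2,3\}$.

(a) If $k\in\mathcal K_\ell$, then $\Gamma_k(T)=O(T^{-1/2})$ for every instance in $\mathcal F_\ell$.

(b) Let $k\notin\mathcal K_\ell$, and assume (G1) if $\ell=2$. Then some instance in $\mathcal F_\ell$ with exact gradients has $\liminf_T\Gamma_k(T)>0$. The same instance fails for all deterministic learning rates $\eta_t\ge0$, possibly depending on $T$, with $\sum_{t<T}\eta_t^2\le1$.

In particular, in any deployment and for any of the three classes, at most $r\le S$ EDs converge on every instance.

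The proof relies on two lemmas and on the inequality
$$\langle a,\operatorname{sign}(b)\rangle\ge\|a\|_1-2\|a-b\|_1,\tag{1}$$
which holds because $|a_i|\le|a_i-b_i|$ whenever the signs differ.

The first lemma concerns $\mathcal F_3$. Put $X^t=DG^t$ and $\mathcal A(Y)=MYH$. By Lemma 1,
$$X^{t+1}-X^t=-\eta DV^tH,\qquad \mathbb E_t[X^{t+1}-X^t]=-\eta\mathcal A(\Phi^t).\tag{2}$$
The operator $\mathcal A$ is self-adjoint and positive semidefinite, with range $\mathcal L=\{P^{\rm T}B:B\in\mathbb R^{S\times Q}\}$. Let $\Pi$ be the orthogonal projection onto $\mathcal L^\perp$. Then $\Pi X^t$ is a martingale with increments of norm at most $C\eta$. The second part of Lemma 1 gives, for every matrix $Y$,
$$\mathbb E_t\langle Y,X^{t+1}-X^t\rangle^2\ge q\eta^2\|DYH\|_1^2\ge c\eta^2\|Y\|^2.\tag{3}$$

Let $\omega(X)$ be the minimum of $\|\cdot\|_1$ over $X+\mathcal L$, and let $\mathcal S(X)$ be the set of minimizers. At each column $y$ of a minimizer, the $\ell_1$ norm has a subgradient in $\ker P$. Hence
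$$\text{there is }\lambda\in\Lambda\text{ such that }y_j=0\text{ whenever }|\lambda_j|<1.\tag{4}$$
We measure distances in the norm $\|Y\|_*^2=\langle Y,(\mathcal A+\Pi)^{-1}Y\rangle$ and put $\rho(X)=\operatorname{dist}(X,\mathcal S(X))$.

**Lemma 3.** For any $P$ and any instance in $\mathcal F_3$, we have $\mathbb E\rho(X^t)\le C$ for all $t$. Moreover,
$$\mathbb E\exp\big(c\rho(X^t)/\eta\big)\le C\qquad\text{for all }t\ge C/\eta .$$

*Proof:* Hoffman's bound [12] states that the distance from a point $x$ to a non-empty polyhedron $\{y:Ay\le b\}$ is at most $\kappa_A\|(Ax-b)_+\|$, where $\kappa_A$ does not depend on $b$ or $x$. The set $\mathcal S(X)=\{Y:\Pi Y=\Pi X,\ \|Y\|_1\le\omega(X)\}$ is such a polyhedron, and only its right-hand side depends on $X$. Since $|\omega(X)-\omega(X')|\le\|\Pi(X-X')\|_1$, there is $\kappa>0$ such that
$$\rho(X)\le\kappa\big(\|X\|_1-\omega(X)\big),\tag{5}$$
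$$\operatorname{dist}(Y,\mathcal S(X))\le C\|\Pi(X-X')\|\quad\text{for all }Y\in\mathcal S(X').\tag{6}$$
By (6), $\rho$ is Lipschitz.

Fix $t$ and a block length $n$. Write $\rho=\rho(X^t)$, and let $Y\in\mathcal S(X^t)$ be nearest to $X^t$. We have $X^t-Y\in\mathcal L$ and $(\mathcal A+\Pi)^{-1}\mathcal A=I-\Pi$. Thus (2) gives
$$\mathbb E_t\|X^{t+n}-Y\|_*^2\le\rho^2-2\eta\sum_{\tau=t}^{t+n-1}\mathbb E_t\langle X^t-Y,\Phi^\tau\rangle+C\eta^2n^2 .$$
By (1) and Assumption 2, $\mathbb E_t\langle X^t,\Phi^\tau\rangle\ge\|X^t\|_1-C\eta n$. Also, $\langle Y,\Phi^\tau\rangle\le\|Y\|_1=\omega(X^t)$. By (5), the right-hand side is at most $\rho^2-2\eta n\rho/\kappa+C_1\eta^2n^2$, with $C_1$ independent of $n$.

Suppose that $\rho\ge C_1\kappa\eta n$. This bound is then at most $\rho^2-\eta n\rho/\kappa$, so $\mathbb E_t\|X^{t+n}-Y\|_*\le\rho-\eta n/(2\kappa)$. By (6) and the martingale property of $\Pi X^t$,
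$$\mathbb E_t\rho(X^{t+n})\le\rho-\frac{\eta n}{2\kappa}+C_2\eta\sqrt n,$$
with $C_2$ independent of $n$. Fix $n$ so large that this is at most $\rho-\eta$.

We finish with the drift argument of [13]. Put $\xi_t=\rho(X^t)/\eta$. There is a constant $b\ge1$ such that $\xi$ changes by at most $b$ within $n$ rounds, and $\mathbb E_t[\xi_{t+n}-\xi_t]\le-1$ when $\xi_t\ge b$. Let $a=1/(2b^2)$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
$$\mathbb Ee^{a\xi_{t+n}}\le e^{-a/2}\,\mathbb Ee^{a\xi_t}+e^{2ab}.$$
Hence $\mathbb Ee^{a\xi_t}\le C(1+e^{a\xi_0-at/(2n)})$. As $\xi_0\le C/\eta$, this gives the second claim, and Jensen's inequality gives the first. ∎

The second lemma locks a set of EDs into a fixed pattern of votes.

**Lemma 4.** Let $J$ be empty or satisfy $M_{JJ}\succ0$, and let $U$ be its complement. Let $Z\in[-1,1]^{K\times Q}$ satisfy $(MZ)_J=0$ and have rows $z_k\in\{\pm1\}^Q$ for $k\in U$. Put $x_k=-(MZ)_k/d_k$, and suppose that matrices $H_k\succ0$ satisfy $z_{k,i}(H_kx_k)_i\ge0$ for all $k\in U$ and all $i$. Consider $w^0=0$, exact gradients, and
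$$F_j(w)=\tfrac12\|w\|^2\quad(j\in J),\qquad F_k(w)=\tfrac12w^{\rm T}H_kw+R\langle z_k,w\rangle\quad(k\in U).$$
There is $R$ such that, for every schedule with $\sum_{t<T}\eta_t^2\le1$, with probability at least $1/2$,
$$\|g_k^t\|_1\ge1+\tau_t\|H_kx_k\|_1\quad\text{for all }k\in U,\ t\le T,\qquad\text{where }\tau_t=\sum_{l<t}\eta_l .$$

*Proof:* Let $\zeta$ be the first round in which $z_{k,i}g_{k,i}^t\le0$ for some $k\in U$ and some $i$. Put $Y^t=DW^t$. For $t<\zeta$ we have $\Phi_U^t=Z_U$, so
$$\mathbb E_t[Y^{t+1}-Y^t]=-\eta_t\big(MZ+M_{\cdot J}(\Phi_J^t-Z_J)\big).$$
Consequently, $N^t=Y_U^t-M_{UJ}M_{JJ}^{-1}Y_J^t+\tau_t(MZ)_U$ is a martingale up to $\zeta$. Define $\Psi_t=\|N^t\|^2+\langle Y_J^t,M_{JJ}^{-1}Y_J^t\rangle$. For $t<\zeta$,
$$\mathbb E_t\Psi_{t+1}\le\Psi_t-2\eta_t\langle Y_J^t,\Phi_J^t-Z_J\rangle+C_0\eta_t^2\le\Psi_t+C_0\eta_t^2,$$
because $\langle Y_J^t,\Phi_J^t\rangle=\|Y_J^t\|_1$. The constant $C_0$ does not depend on $R$.

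Since $\Psi_0=0$, optional stopping shows that $\Psi_t\le2C_0$ for all $t\le\min(\zeta,T)$ with probability at least $1/2$. On this event and for these $t$, we have $\|w_k^t-\tau_tx_k\|\le C$ for $k\in U$. Therefore
$$z_{k,i}g_{k,i}^t\ge R-C'+\tau_tz_{k,i}(H_kx_k)_i,$$
with $C'$ independent of $R$. Taking $R=C'+1$ forces $\zeta>T$ and proves the claim. ∎

*Proof of Theorem 1:*

*Part (a), $\ell=1,2$.* Let $J$ be the set eliminated before $k$, with $J=\emptyset$ for $\ell=1$. For $j\in J$, let $\theta_j$ minimize $F_j$. We apply the descent argument of [2] to the corrected model
$$\hat w^t=w_k^t-\frac1{d_k}\sum_{j\in J}(M_{kJ}M_{JJ}^{-1})_j\,d_j(w_j^t-\theta_j).$$
Its increments have norm at most $C\eta$. By Lemma 1, their conditional mean is $-(\eta/d_k)\sum_{l\notin J}(M/J)_{kl}\phi_l^t$.

Put $a=\nabla F_k(\hat w^t)$ and $e_t=\sum_{j\in J}\|g_j^t\|_1$. Strong convexity of the $F_j$ and smoothness of $F_k$ give $\|a-g_k^t\|_1\le Ce_t$. By (1), $\langle a,\phi_k^t\rangle\ge\|a\|_1-C(\eta+e_t)$, while $|\langle a,\phi_l^t\rangle|\le\|a\|_1$ for every $l$. Since row $k$ of $M/J$ is dominant,
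$$\mathbb E_tF_k(\hat w^{t+1})\le F_k(\hat w^t)-c\eta\|g_k^t\|_1+C\eta(\eta+e_t).$$
Summing over $t$ and using the lower bound on $F_k$, we obtain
$$\Gamma_k(T)\le C\Big(\frac1{\eta T}+\eta+\sum_{j\in J}\Gamma_j(T)\Big).$$
Induction along the elimination proves the claim.

*Part (a), $\ell=3$.* Since $\Lambda=-\Lambda$, every $\lambda\in\Lambda$ has $|\lambda_k|<1$. By (4), row $k$ of every matrix in $\mathcal S(X^t)$ is zero, so $\|g_k^t\|_1\le C\rho(X^t)$. Lemma 3 gives $\Gamma_k(T)\le C(1/(\eta T)+\eta)$.

*Part (b), $\ell=1$.* Take $Q=1$, $w^0=0$, $F_k(w)=\frac12(w+3)^2$, and $F_j(w)=\log(1+e^{-w})$ for $j\ne k$. While $w_k^t>-3$, the $k$th ED votes $+1$ and all others vote $-1$. As row $k$ is not dominant, the drift of $w_k^t$ is then non-negative. Its martingale part has total variance at most $1$. By Kolmogorov's inequality, with probability at least $3/4$ we have $w_k^t>-2$, and hence $g_k^t>1$, for all $t\le T$.

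*Part (b), $\ell=3$.* Take $\lambda$ from Lemma 2(d). Apply Lemma 4 with $Q=1$, $Z=\lambda$, $J=\{j:|\lambda_j|<1\}$, and every $H_k=1$. Here $MZ=0$, and all losses have the same Hessian.

*Part (b), $\ell=2$.* Let $J=\mathcal K_2$, let $U$ be its complement, and put $A=M/J$. Index the $Q=|U|$ parameters by $U$. For distinct $i,j\in U$, set $Z_{ii}=1$ and choose $Z_{ji}\in\{\pm1\}$ with $A_{ij}Z_{ji}=-|A_{ij}|$. Thus the votes on the $i$th parameter are arranged against the $i$th ED.

Set $Z_J=-M_{JJ}^{-1}M_{JU}Z_U$. Then $(MZ)_J=0$ and $(MZ)_U=AZ_U$. By Lemma 2(b), the entries of $Z_J$ lie in $[-1,1]$.

Let $i\in U$. If row $i$ of $A$ is zero, then $x_i=0$ and we take $H_i=I$. Otherwise, the row is not dominant, and (G1) gives
$$d_ix_{i,i}=\sum_{j\ne i}|A_{ij}|-A_{ii}>0 .$$
Let $\mathbf e_i$ be the $i$th unit vector. For small $\epsilon>0$, the vector $b=\mathbf e_i+\epsilon z_i$ has sign pattern $z_i$ and satisfies $\langle b,x_i\rangle>0$. The matrix
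$$H_i=\frac{bb^{\rm T}}{\langle b,x_i\rangle}+I-\frac{x_ix_i^{\rm T}}{\|x_i\|^2}$$
is positive definite, and $H_ix_i=b$. Lemma 4 now applies to all EDs outside $\mathcal K_2$ at once. At $\eta=T^{-1/2}$, those with a non-zero row of $A$ even have $\Gamma_i(T)\ge c\sqrt T$.

The final statement follows from the case $\ell=3$ and Lemma 2(c), since $\mathcal F_3$ is the smallest class. ∎

### C. Quadratic Losses

Theorem 1 concerns the worst instance in a class. For $\mathcal F_3$, we can describe every instance. Let $\mathcal W^*$ be the set of model matrices that solve
$$\min_{u_1,\dots,u_S\in\mathbb R^Q}\ \sum_kd_k\|\nabla F_k(w_k)\|_1\qquad\text{subject to}\qquad w_k=w^0+\frac1{d_k}\sum_sP_{sk}u_s .\tag{7}$$
Under power-law path loss, the constraint is Shepard's inverse-distance interpolation [14], damped by the noise variance. It interpolates $S$ vectors $u_s$ that no ES ever stores.

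**Theorem 2.** Consider any instance in $\mathcal F_3$.

(a) For any $P$ and all $t\ge C/\eta$, we have $\mathbb E\operatorname{dist}(W^t,\mathcal W^*)\le C\eta\sqrt t$.

(b) Assume (G2). For $\varepsilon\ge\eta$, let $N_i^t$ be the number of EDs with $|g_{k,i}^t|\le\varepsilon$. Then, for every parameter $i$ and with constants independent of $\varepsilon$,
$$\frac1T\sum_{t<T}\mathbb P(N_i^t\ne r)\le C\Big(\frac{\varepsilon}{\eta\sqrt T}+e^{-c\varepsilon/\eta}+\frac1{\eta T}\Big).$$

(c) Assume (G2). Then $\liminf_T\Gamma_k(T)>0$ for every $k\notin\mathcal K_3$.

By (a), the network solves (7) during the rounds $\eta^{-1}\ll t\ll\eta^{-2}$. For $\eta=T^{-1/2}$, the bound in (b) vanishes for every threshold with $T^{-1/2}\ll\varepsilon\ll1$. In a typical round, each gradient coordinate is therefore $O(T^{-1/2})$ at exactly $r$ EDs, and it does not vanish at the other $K-r$. This holds even if all EDs have the same loss.

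*Proof:* (a) The invertible affine map $W\mapsto DG$ sends the feasible set of (7) onto $X^0+\mathcal L$, and it sends $\mathcal W^*$ onto $\mathcal S(X^0)$. By (6),
$$\operatorname{dist}(X^t,\mathcal S(X^0))\le\rho(X^t)+C\|\Pi(X^t-X^0)\| .$$
The first term has mean at most $C\eta$ by Lemma 3. The second has mean at most $C\eta\sqrt t$, since $\Pi X^t$ is a martingale.

(b) By (4) and (G2), each column of a matrix in $\mathcal S(X^t)$ has at least $r$ zeros. Hence $N_i^t<r$ implies $\rho(X^t)\ge c\varepsilon$. By Lemma 3, this has probability at most $Ce^{-c\varepsilon/\eta}$ once $t\ge C/\eta$. This accounts for the last two terms.

To bound the probability of $N_i^t>r$, fix $r+1$ EDs and a non-zero $\lambda\in\ker P$ supported on them. The sequence $m_t=\sum_k\lambda_kX_{k,i}^t$ is a martingale with increments of modulus at most $C\eta$. By (3), their conditional variance is at least $c\eta^2$. If all of these EDs have $|g_{k,i}^t|\le\varepsilon$, then $|m_t|\le C_3\varepsilon$. In that case both $m_t$ and $m_{t+1}$ lie in $[-C_4\varepsilon,C_4\varepsilon]$, because $\varepsilon\ge\eta$.

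Let $\psi$ be the convex $C^1$ function that equals $x^2/2$ on this interval and is affine on each side of it. Then $|\psi'|\le C_4\varepsilon$, and
$$c\eta^2\sum_{t<T}\mathbb P(|m_t|\le C_3\varepsilon)\le\mathbb E\psi(m_T)-\psi(m_0)\le C\varepsilon\eta\sqrt T .$$
A union bound over the sets of $r+1$ EDs gives the first term.

(c) Take $\lambda$ from Lemma 2(d), and let $J=\{j:|\lambda_j|<1\}$. By (G2), the columns $\{p_j:j\in J\}$ form a basis of the column space of $P$. Let $y$ equal $0$ on $J$ and $\lambda$ elsewhere. For $y'=y+P^{\rm T}u$,
$$\|y'\|_1\ge\langle\lambda,y'\rangle=\|y\|_1 .$$
Equality forces $y'_J=0$, and hence $P^{\rm T}u=0$. Thus the matrix $Y$ whose columns all equal $y$ satisfies $\mathcal S(Y)=\{Y\}$.

Put $m_t=\Pi(X^t-Y)$. By (6), $\|X^t-Y\|_*\le\rho(X^t)+C\|m_t\|$. Since $y_k=1$, there is $\delta>0$ such that $\|g_k^t\|_1\ge c$ whenever $\rho(X^t)\le\delta$ and $\|m_t\|\le\delta$. By Lemma 3, the first condition fails in a vanishing expected fraction of the rounds. It remains to show that the second holds in a positive expected fraction.

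Let $f(m)=e^{-a\|m\|^2}$, which has bounded third derivatives. Taylor's formula and (3) give
$$\mathbb E_tf(m_{t+1})\ge f(m_t)\big[1+\eta^2(c_5a^2\|m_t\|^2-C_5a)\big]-C_a\eta^3,$$
where $c_5$ and $C_5$ do not depend on $a$. Fix $a$ so large that $\beta=c_5a^2\delta^2-C_5a$ exceeds $a\|m_0\|^2$. Then
$$\mathbb Ef(m_{t+1})\ge(1+\beta\eta^2)\,\mathbb Ef(m_t)-C\eta^2\,\mathbb P(\|m_t\|\le\delta)-C\eta^3 .$$
Divide by $(1+\beta\eta^2)^{t+1}$ and sum over $t<T$. Since $f\le1$ and $\eta^2=1/T$,
$$\frac CT\sum_{t<T}\mathbb P(\|m_t\|\le\delta)\ge f(m_0)-(1+\beta/T)^{-T}-CT^{-1/2}.$$
The right-hand side tends to $e^{-a\|m_0\|^2}-e^{-\beta}>0$. ∎

### D. Homogeneous Data

We now let all EDs share one loss $F$. In a single cell with an ideal DL, the models stay equal and the training converges [3], [4].

By the *hexagonal deployment*, we mean an $L\times L$ hexagonal tessellation with wrap-around, where $L\ge6$. The ESs are at the cell centers and the EDs are at the corners. We set $P_{sk}=1$ if $k$ is a corner of cell $s$, and $P_{sk}=0$ otherwise. This is the fixed-connectivity model of [1] with six EDs per ES and three ESs per ED.

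**Theorem 3.** Let the gradients be exact and $w^0=0$.

(a) Suppose that $K\ge2$ and the columns of $P$ are pairwise linearly independent. There is a common loss in $\mathcal F_1$ such that $\Gamma_k(T)\ge c\sqrt T$ for all large $T$ and every $k$ with $M_{kk}<\sum_{j\ne k}M_{kj}$.

(b) In the hexagonal deployment, there is a common loss in $\mathcal F_2$, minimized at $w^0$, such that $\Gamma_k(T)\ge c\sqrt T$ for all large $T$ and every $k$. Moreover, for every fixed $\eta$, we have $\max_kF(w_k^t)\to\infty$ almost surely.

*Proof:* We first give an escape argument. Let $Z\in\{\pm1\}^{K\times Q}$ have rows $z_k$, and put $x_k=-(MZ)_k/d_k$. Suppose that, for each $k$, the gradient $\nabla F$ has the strict sign pattern $z_k$ on an open cone containing $x_k$. Take any $\delta>0$ so small that the cube of radius $\delta$ around each $x_k$ lies in its cone. We claim that, for some $n$ independent of $\eta$, with probability at least $q^n/2$,
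$$\|w_k^t-\eta tx_k\|_\infty\le\delta\eta t\qquad\text{for all }t\ge n\text{ and all }k.\tag{8}$$

By Lemma 1, the entries of $x_k$ are means of signs, so they lie in $[-1,1]$. With probability at least $q^n$, the first $n$ rounds therefore give $\|w_k^n/\eta-nx_k\|_\infty\le1$ for all $k$. From then on, the votes equal $Z$ until (8) first fails. Up to that round, each entry of $w_k^t/\eta-tx_k$ is a martingale with increments of modulus at most $2$. By Azuma's inequality, the conditional probability that (8) ever fails is at most
$$2KQ\sum_{t\ge n}e^{-(\delta t-1)^2/(8t)} .$$
This is below $1/2$ for large $n$, which proves the claim.

(a) Let $Q=2^K$, and let the columns of $Z$ be all sign vectors. Since $Z$ has rank $K$ and $\ker M=\ker P$, the $x_k$ are pairwise independent. Choose $b_k$ with sign pattern $z_k$ and $\langle b_k,x_k\rangle\ne0$.

If $M_{kk}<\sum_{j\ne k}M_{kj}$, the column $i$ in which only the $k$th ED votes $+1$ has $x_{k,i}>0$. For these $k$, we make $b_{k,i}$ large enough that $\langle b_k,x_k\rangle>0$.

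Put $\psi_k(y)=y^2$ if $\langle b_k,x_k\rangle>0$, and $\psi_k(y)=e^{-y^2}-1$ otherwise. Let $\chi_k$ be smooth $[0,1]$-valued functions on the unit sphere, with disjoint supports and with $\chi_k=1$ near $x_k/\|x_k\|$. Define $F(0)=0$ and
$$F(w)=\sum_k\chi_k(w/\|w\|)\,\psi_k(\langle b_k,w\rangle).$$
Then $F\ge-1$. We have $|\psi_k(y)|\le y^2$, $|\psi_k'(y)|\le2|y|$, and $|\psi_k''|\le2$. Hence $\|\nabla F(w)\|\le C\|w\|$ and the Hessian is bounded on $\mathbb R^Q\setminus\{0\}$, so $\nabla F$ is Lipschitz.

On a cone around $x_k$, we have $\nabla F(w)=\psi_k'(\langle b_k,w\rangle)b_k$ with $\psi_k'>0$. Thus the escape argument applies. On the event (8), the EDs in the statement have $\|g_k^t\|_1\ge c\eta t$ for $t\ge n$. Hence $\Gamma_k(T)\ge c\eta T=c\sqrt T$ for large $T$.

(b) Let $Q=K$. The three cells that meet at the $i$th ED have twelve other corners. Let column $i$ of $Z$ equal $-1$ at these twelve EDs and $+1$ elsewhere. Then $(PZ)_{s,i}=-4$ for the three cells. Every other cell contains at most three of the twelve corners, so it has $(PZ)_{s,i}\ge0$. Only the $i$th ED belongs to all three cells. With $\gamma^{-1}=(6+\sigma_{\rm ES}^2)(3+\sigma_{\rm ED}^2)$, we obtain
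$$x_{k,k}=12\gamma,\qquad x_{k,i}\le8\gamma\quad(i\ne k).$$

For small $\epsilon>0$, the vectors $b_k=\mathbf e_k+\epsilon z_k$ have sign patterns $z_k$. They also satisfy $\langle b_k,x_k\rangle>\max\{0,\langle b_i,x_k\rangle\}$ for $i\ne k$. For $\nu>2$ and $\mu>0$, define
$$F(w)=\frac12\Big(\sum_i\langle b_i,w\rangle_+^{\nu}\Big)^{2/\nu}+\frac\mu2\|w\|^2 .$$
The function $y\mapsto\frac12\|y_+\|_\nu^2$ is convex. Its gradient is the Lipschitz gradient of $\frac12\|\cdot\|_\nu^2$, evaluated at $y_+$. Hence $F$ is smooth, strongly convex, and minimized at $0$.

As $\nu\to\infty$ and $\mu\to0$, we have $\nabla F(x_k)\to\langle b_k,x_k\rangle b_k$. Fix $\nu$ and $\mu$ for which every $\nabla F(x_k)$ has the strict sign pattern $z_k$. Since $\nabla F$ is continuous and positively homogeneous, this pattern holds on an open cone. Now (8) and strong convexity give $\Gamma_k(T)\ge c\sqrt T$ for every $k$ and all large $T$.

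For fixed $\eta$, the sequence $W^t/\eta$ is a Markov chain on the integer matrices whose entries all have the same parity. It is irreducible by Lemma 1 and transient by (8). Almost surely, it therefore visits each bounded set only finitely often, which proves the last claim. ∎

For generic gains with pairwise independent columns, Theorems 2(c) and 3(a) show that the tests $\mathcal K_3$ and $\mathcal K_1$ remain exact when all EDs have the same loss.

## IV. Numerical Examples

We first show that the three tests differ. Let $P=\begin{pmatrix}4&1\\0&1\end{pmatrix}$ and $\sigma_{\rm ES}^2=2$. Then $21M=\begin{pmatrix}48&12\\12&10\end{pmatrix}$, so $\mathcal K_1=\{1\}$ and $\mathcal K_2=\{1,2\}$. The first ED can outvote the second one. With strongly convex losses, however, it settles at its minimizer and the second ED converges as well.

Next, let $K=S=3$, with gains $2$ on the diagonal of $P$ and $1$ elsewhere. Then $M$ is proportional to the matrix with $6$ on the diagonal and $5$ elsewhere. Hence $\mathcal K_2=\emptyset$, while $\mathcal K_3$ contains all EDs because $P$ is invertible. All three EDs converge on quadratics with a common Hessian, and all three can diverge on quadratics with different Hessians.

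In the hexagonal deployment, the vector that alternates between $+1$ and $-1$ around each cell lies in $\Lambda$, so no ED passes any test. In the layout simulated in [1], with $120$ EDs and $77$ ESs, at least $43$ EDs fail all three tests whatever the gains are.

Finally, the tests can be evaluated in closed form for a dense random deployment.

**Corollary 1.** Fix the noise variances and $S$ distinct ES locations in a bounded open region of the plane. Place $K$ EDs independently and uniformly in the region, and let $P_{sk}$ be the link distance raised to the power $-\alpha$, where $\alpha>2$. As $K\to\infty$, we have $\mathcal K_1=\mathcal K_2=\mathcal K_3$ with probability tending to one. The size of this set converges in distribution to
$$\operatorname{Binomial}\Big(S,\ \frac{\alpha}{2\pi}\sin\frac{2\pi}\alpha\Big).$$

*Proof:* Let $f_{sk}=P_{sk}/I_s$ and $f_s^*=\max_kf_{sk}$. Magnified by $\sqrt K$ around the ESs, the ED locations converge to independent homogeneous Poisson processes. The EDs at magnified distance above $R$ contribute $O(R^{2-\alpha})$ in mean to $K^{-\alpha/2}I_s$. Hence the pairs $(K^{-\alpha/2}I_s,f_s^*)$ converge jointly to independent copies of their positive and finite Poisson counterparts.

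The limit of $f_s^*$ has no atom, as one sees by conditioning on all points but the nearest. It exceeds $1/2$ exactly when the strongest signal-to-interference ratio exceeds $1$. By [15, Eq. (3)], this ratio exceeds a level $\beta>1$ with probability $\beta^{-2/\alpha}\frac{\alpha}{2\pi}\sin\frac{2\pi}{\alpha}$, and we let $\beta\downarrow1$. The fading marks in [15] only rescale the intensity of the Poisson process of received powers, so they do not affect this probability.

Each ED has a uniformly bounded gain to every ES other than its nearest one. Let $\epsilon$ be the largest fraction of any $I_s$ that comes from EDs whose nearest ES is not $s$. Then $\epsilon=O(K^{1-\alpha/2})$ in probability. Fix a small $\delta>0$, and suppose that $\epsilon<\delta$ and that no $f_s^*$ is within $\delta$ of $1/2$.

If $f_{sk}>1/2+\delta$, then $s$ is the nearest ES to the $k$th ED. In
$$M_{kk}-\sum_{j\ne k}M_{kj}=\sum_{s'}\frac{P_{s'k}(2P_{s'k}-I_{s'})}{I_{s'}+\sigma_{\rm ES}^2},$$
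the term $s'=s$ is at least $\delta I_s^2/(I_s+\sigma_{\rm ES}^2)$, which tends to infinity in probability. Every other term is at least $-P_{s'k}$, which is bounded. Hence $k\in\mathcal K_1$ outside an event of vanishing probability.

Conversely, let $k\in\mathcal K_3$. Then $p_k$ lies outside the symmetric compact convex set $\{\sum_{j\ne k}\lambda_jp_j:|\lambda_j|\le1\}$. By separation, there is $u\in\mathbb R^S$ such that $a_j=\sum_su_sf_{sj}$ satisfies $a_k>\frac12\|a\|_1$. Grouping the EDs by their nearest ES gives $\|a\|_1\ge(1-2\epsilon)\|u\|_1$. Hence $f_{sk}>1/2-\delta$ for some $s$. Then $f_s^*>1/2+\delta$, and since the shares sum to one, $f_{sk}=f_s^*$.

All three sets thus consist of one distinct ED for each ES with $f_s^*>1/2$. Letting $K\to\infty$ and then $\delta\to0$ completes the proof. ∎

The limiting mean is about $0.41$ EDs per ES for $\alpha=3$, and $2/\pi\approx0.64$ for $\alpha=4$.

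## V. Concluding Remarks

In this study, we characterize the EDs for which the multi-cell OAC scheme of [1] guarantees convergence. For each of three classes of losses, the answer is an explicit test on the path gains, and no more EDs pass than there are ESs. The votes steer the $K$ models along at most $S$ directions per parameter, while the DL detection errors accumulate in the remaining ones. Beyond quadratics with a common Hessian, the steering itself can be unstable.

Our results are asymptotic in the number of rounds, with constants that depend on the network and the model size. They do not contradict the test accuracies reported in [1] over a few hundred rounds. Two cases remain open for strongly convex losses. The first is the null set of gains that violate (G1). The second is the exact test when all EDs share the same loss. For generic gains, our results place the corresponding set of EDs between $\mathcal K_2$ and $\mathcal K_3$.

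## References

[1] M. H. Adeli and A. Şahin, "Multi-cell non-coherent over-the-air computation for federated edge learning," arXiv:2202.00506, 2022.

[2] J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar, "signSGD: Compressed optimisation for non-convex problems," in *Proc. ICML*, 2018.

[3] A. Şahin, B. Everette, and S. S. M. Hoque, "Distributed learning over a wireless network with FSK-based majority vote," arXiv:2111.01850, 2021.

[4] A. Şahin, "Distributed learning over a wireless network with non-coherent majority vote computation," arXiv:2209.04692, 2022.

[5] H. Wen, N. Michelusi, O. Simeone, Y. Yang, and H. Xing, "Non-coherent over-the-air federated learning: Protocol, convergence, and device scheduling," arXiv:2609.08312, 2026.

[6] N. Michelusi, "Non-coherent over-the-air decentralized gradient descent," *IEEE Trans. Signal Process.*, 2024.

[7] M. Even, L. Massoulié, and K. Scaman, "Sample optimality and all-for-all strategies in personalized federated and collaborative learning," arXiv:2201.13097, 2022.

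[8] X. Chen, T. Chen, H. Sun, Z. S. Wu, and M. Hong, "Distributed training with heterogeneous data: Bridging median- and mean-based algorithms," arXiv:1906.01736, 2019.

[9] S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi, "Error feedback fixes SignSGD and other gradient compression schemes," arXiv:1901.09847, 2019.

[10] V. I. Utkin, *Sliding Modes in Control and Optimization*. Springer, 1992.

[11] S. P. Ellis and S. Morgenthaler, "Leverage and breakdown in $L_1$ regression," *J. Amer. Statist. Assoc.*, vol. 87, 1992.

[12] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.

[13] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, 1982.

[14] D. Shepard, "A two-dimensional interpolation function for irregularly-spaced data," in *Proc. ACM National Conference*, 1968.

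[15] H. S. Dhillon, R. K. Ganti, F. Baccelli, and J. G. Andrews, "Modeling and analysis of K-tier downlink heterogeneous cellular networks," arXiv:1103.2177, 2011.
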